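# Primal-Dual Path Following for Semidefinite Optimization without Strict Complementarity: Quadratic Convergence and Doubly Logarithmic Iteration Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a primal–dual algorithm for semidefinite programs of order $n$, started near the central path and analyzed in the real number model. Neither strict complementarity nor nondegeneracy is assumed. The algorithm keeps the $O(\sqrt n\log(1/\epsilon))$ iteration bound, and eventually each iteration squares the duality gap using $n^{O(1)}$ operations. If some polygonal line with $K$ segments reaches gap $n\epsilon$ inside the wide neighborhood $\lambda_{\min}(XZ)\ge\theta\mu$, then the algorithm, tuned to $\theta$, needs $(n/\theta)^{O(1)}K\log\log(1/\epsilon)$ iterations. With another tuning it needs $2^{O(n^2)}\log\log(1/\epsilon)$ iterations, whatever the data. No iteration costs more than $n^{O(1)}\log\log(1/\epsilon)$ operations.

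## 1 Introduction

Much of the primal–dual theory of linear programming (LP) [KMY89, MA89] has been carried over to semidefinite programming (SDP). Adler and Alizadeh [AA95] studied how far the analogy goes, and the $O(\sqrt n\log(1/\epsilon))$ iteration bound they aimed at was obtained in [NT97, Mon98].

Three finer results for LP have lacked a counterpart. First, a polynomial algorithm can converge quadratically on every instance [YGTZ93]. Second, building on Vavasis and Ye [VY96], Allamigeon et al. [ADLNV22] found an algorithm that is within a polynomial factor of every method moving along line segments in a wide neighborhood of the central path. Third, their iteration count is bounded independently of the numerical data.

All three results use the fact that the central path of a linear program consists of nearly straight pieces. A semidefinite program may have no strictly complementary solution [AHO97], and then its path never straightens. Accordingly, the classical superlinear convergence theorems for SDP assume strict complementarity [KSS98, LSZ98].

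For linear complementarity problems this obstacle [MW94] was overcome in [Miz96, SWM98], where the only new exponent of $\mu$ is $1/2$. In SDP the exponents are unknown and may have exponentially large denominators [BM22]. Mohammad-Nezhad, Sampourmahani and Terlaky [MST26] recently used this ramification, with higher order predictors, to obtain a doubly logarithmic local bound on the number of outer iterations. They do not bound the number of corrector steps per outer iteration uniformly.

In this work we give SDP versions of all three results for a single algorithm, assuming only a starting point near the central path (Theorem 3.1 and Corollary 3.1).

1. The algorithm has the usual iteration bound. Once the gap is small enough, each iteration squares it at a cost polynomial in $n$ alone.
2. For a given wide neighborhood, its iteration count is within a factor $(n/\theta)^{O(1)}\log\log(1/\epsilon)$ of that of every line segment method in the neighborhood. Without strict complementarity all such methods need $\Omega(\log(1/\epsilon))$ steps (Corollary 2.1).
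3. For a suitable value of its parameter, it needs $2^{O(n^2)}\log\log(1/\epsilon)$ iterations on every instance.

A bound of the third kind is known for general semialgebraic problems [Ren92]. Here it is attained by an interior point method with small linear systems.

The new ingredient is the predictor. On most of a long stretch where $X(\mu)$ behaves like a diagonal matrix of powers of $\mu$, the problem itself has an approximate one-parameter scaling symmetry. The optimality conditions may be arbitrarily singular, but the equations that determine this symmetry are well conditioned. The reason is the orthogonality of primal and dual directions, on which the analysis in [AA95] also rests. We find the symmetry by Newton's method and move along it.

Several devices come from elsewhere. Iterates that are exactly centered but infeasible are used by Permenter [Per23]. Lemma 3.4 adapts the monotonicity arguments of [VY96, ADLNV22]. Obtaining off-diagonal decay by conjugation with an exponential is the method of Combes and Thomas [CT73].

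The results have limitations. We count real operations, not bits. The polynomial factors are large, and the threshold for quadratic convergence may be extremely small. We do not obtain a bound polynomial in $n$ and $\log\log(1/\epsilon)$ for all instances; already in LP the path can turn exponentially often [ABGJ18].

**Notation:**

$\mathcal S^n$ is the space of symmetric matrices of order $n\ge2$, with inner product $X\bullet Z=\operatorname{trace}XZ$. We put $N=n(n+1)/2$ and $\nu=2N+1$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We write $X\approx_\kappa Y$ for $\kappa^{-1}Y\preceq X\preceq\kappa Y$, and $P^\perp$ for $I-P$.

*Triangular* always means lower triangular. A *frame* is a triangular matrix with positive diagonal, and $\operatorname{chol}X$ is the frame $G$ with $GG^T=X$. An *operation* is an arithmetic operation, comparison, square root or exponential of real scalars. The variables $\mu$ and $t$ are always related by $\mu=e^{-t}$.

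## 2 The central path

We consider the pair

$$
\begin{array}{ll}\min & C\bullet X\\ \text{s.t.}& A_i\bullet X=b_i\quad(i=1,\dots,m)\\ & X\succeq0\end{array}
\qquad\qquad
\begin{array}{ll}\max & \mathbf b^T\mathbf y\\ \text{s.t.}& \sum_i y_iA_i+Z=C\\ & Z\succeq0\end{array}
\tag{1}
$$

under the following assumptions, which hold throughout.

1. The $A_i$ are linearly independent.
2. We are given a feasible pair $X_0,Z_0\succ0$ with $\|X_0^{1/2}Z_0X_0^{1/2}-I\|_F\le1/4$.

The second assumption is the usual one, with $C$ rescaled so that the initial $\mu$ is 1. Let $\mathcal L=\{X:A_i\bullet X=0\text{ for all }i\}$. The linear constraints say that $X\in X_0+\mathcal L$ and $Z\in Z_0+\mathcal L^\perp$. For each $\mu>0$ there is a unique feasible pair with $X(\mu)Z(\mu)=\mu I$, and these pairs form the central path.

Let $(X,Z)$ be feasible with $X\bullet Z\le n\mu$. From $(X-X(\mu))\bullet(Z-Z(\mu))=0$ we get $X\bullet Z(\mu)+X(\mu)\bullet Z\le2n\mu$. Hence

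$$X\preceq2nX(\mu),\qquad Z\preceq2nZ(\mu).\tag{2}$$

In particular,

$$\frac{\mu'}{2n\mu}X(\mu)\preceq X(\mu')\preceq2nX(\mu)\qquad\text{for }\mu'\le\mu.\tag{3}$$

### 2.1 Arcs

An interval of values of $\mu$, or the corresponding interval of values of $t$, is a *$\kappa$-arc* if there are a nonsingular matrix $B$ and exponents $\alpha_1,\dots,\alpha_n\in[0,1]$ such that

$$X(\mu)\approx_\kappa B\operatorname{Diag}(\mu^{\alpha_1},\dots,\mu^{\alpha_n})B^T$$

on the interval. Let $\mathcal N_\kappa(\epsilon)$ be the least number of $\kappa$-arcs that cover $\epsilon\le\mu\le1$. The algorithm is not told the arcs, the matrices $B$ or the exponents.

For example, minimize $X_{22}$ subject to $X_{11}=1$ and $X_{12}=X_{33}$, with $n=3$. Here $X(\mu)=R\,X(1)R$ with $R=\operatorname{Diag}(1,\mu^{1/2},\mu^{1/4})$. The whole path is one arc with exponents $0,1,1/2$, and it is the orbit of a scaling symmetry of the problem.

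### 2.2 Line segments

For $0<\theta\le1$, the wide neighborhood $\mathcal W_\theta$ consists of the strictly feasible pairs with $\lambda_{\min}(XZ)\ge\theta\,X\bullet Z/n$.

**Lemma 2.1** *Suppose that a polygonal line in $\mathcal W_\theta$ with $K$ segments joins a pair of gap at least $n$ to a pair of gap at most $n\epsilon$. Then $[\epsilon,1]$ is covered by $(n+3)K$ arcs with $\kappa=4n/\theta$ and all exponents in $\{0,1\}$.*

**Proof:** On a segment, $\mu=X\bullet Z/n$ is affine, because primal and dual directions are orthogonal. Segments with constant $\mu$ can be ignored. Let $\mu$ range over $[\mu_2,\mu_1]$. By (2) and $X\succeq\theta\mu Z^{-1}$, we have $X\approx_{2n/\theta}X(\mu)$.

Diagonalize the two end matrices by a congruence. Then $X=B\operatorname{Diag}(x_i(\mu))B^T$ with positive affine functions $x_i$. On $[2\mu_2,\mu_1/2]$, each $x_i(\mu)$ is within a factor 2 of $\max\{\mu x_i(\mu_1)/\mu_1,\ x_i(\mu_2)\}$. The breakpoints of these maxima give at most $n+1$ arcs. By (3), the intervals $[\mu_2,2\mu_2]$ and $[\mu_1/2,\mu_1]$ are $4n$-arcs with exponents zero. ∎

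### 2.3 The path as an algebraic curve

Put $q=3^{3N}$. The constants in the next theorem do not depend on the data.

**Theorem 2.1** *There is a number $\kappa_n=2^{O(n^3)}$ such that the $t$-axis is a union of $2^{O(n^2)}$ intervals, each of one of two kinds:*

1. *an interval of length $2^{O(n^2)}$;*
2. *a $\kappa_n$-arc for which the numbers $\alpha_i/2$ are rational, with a common denominator at most $q$.*

**Proof:** Let $G(t)=\operatorname{chol}X(e^{-t})$, $\tilde G=G^{-1}$ and $H=\tilde G\,dG/dt$. These triangular matrices satisfy

$$G\tilde G=I,\qquad GG^T\in X_0+\mathcal L,\qquad\mu\tilde G^T\tilde G\in Z_0+\mathcal L^\perp,$$
$$G(H+H^T)G^T\in\mathcal L,\qquad\tilde G^T(I+H+H^T)\tilde G\in\mathcal L^\perp .$$

By the last two relations, $H+H^T$ is orthogonal to $I+H+H^T$. So $\|H\|_F\le\sqrt n$.

These are $3N$ equations of degree at most 3, and their Jacobian in $(G,\tilde G,H)$ is nonsingular on the path. Indeed, for a variation $G\xi$ of $G$ in the kernel, $\xi+\xi^T$ lies both in $\tilde G\mathcal L\tilde G^T$ and in its orthogonal complement. Thus $\xi=0$, and the same argument applies to the variation of $H$. The path therefore lies on one irreducible complex curve, of degree at most $q$ by Bézout's inequality. This curve has at most $q$ points over each $\mu$.

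*Continuation.* Each entry $h$ of $H$ satisfies an irreducible equation $p(\mu,h)=0$ of degree at most $q$. Consider the leading coefficient and the discriminant of $p$ in $h$, together with $p(\mu,2n)$ and $p(\mu,3n)$. These are nonzero polynomials in $\mu$. Cut the $t$-axis at $-\ln|\mu|$ for each of their nonzero complex roots. Over all entries this makes at most $5Nq^2$ cuts.

Let $J$ be one of the resulting open intervals. Each entry of $H$ continues holomorphically to the strip $J+\mathrm i\mathbb R$ and omits the values $2n$ and $3n$ there. The equation $dG/dt=GH$ continues $G$ and $\tilde G$, and the continuation stays on the curve. By the identity theorem, two of its $q+1$ shifts by $0,2\pi\mathrm i,\dots,2\pi\mathrm iq$ coincide. So $G$ and $H$ have a period $2\pi\mathrm ik$ with $k\le q$.

Schottky's theorem says that a holomorphic function on the unit disc that omits 0 and 1 and has $|f(0)|\le3$ is bounded by an absolute constant on $|z|\le1/2$. Apply it to $(h-2n)/n$ on discs of radius $2\pi q$ with real centers. By periodicity, $|h|=O(n)$ wherever $\operatorname{Re}t$ is at least $2\pi q$ from the ends of $J$.

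At a further distance $x$ from the ends, the $j$th term of the Fourier series $h=\sum_jh_je^{jt/k}$ is $O(ne^{-|j|x/k})$. So after removing length $O(q\log(nq))$ at each finite end of $J$, we have $|H_{ii}-d_i|\le1/(\pi q)$ on the remaining strip. Here $d_i$ is the constant term of $H_{ii}$, and it is real. We work on this smaller strip.

*The diagonal.* If $u$ is holomorphic with period $2\pi\mathrm ik$, its mean $u_0$ over a vertical period does not depend on the vertical line, and

$$|u(t)-u_0|\le\pi q\max_{\operatorname{Re}z=\operatorname{Re}t}|u'(z)|.\tag{4}$$

The mean is real if $u$ is real on the real axis. Write $G_{ii}=\exp(d_it+u)$ with $u'=H_{ii}-d_i$. Both $u$ and $G_{ii}$ are periodic, so $kd_i$ is an integer. By (4), $|G_{ii}|$ is within a factor $e$ of $g_i=c_ie^{d_i\operatorname{Re}t}$ for a constant $c_i>0$.

*The other entries.* Let $r$ be row $i$ of $G$, so that $r'=rH$. We treat the columns $j=i-1,\dots,1$ in turn. Suppose $|r_l|\le Mg_i$ for $j<l\le i$. The function $u=r_j/G_{jj}$ has derivative $\sum_{l>j}r_lH_{lj}/G_{jj}$. Subtract $u_0$ times row $j$ of $G$ from $r$. This preserves $r'=rH$ and the entries with $l>j$. By (4) it gives $|r_j|\le M_0Mg_i$, where $M_0=O(n^2q)$.

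We obtain a constant unit triangular matrix $W$ such that, for real $t$,

$$WG(t)=\operatorname{Diag}(g_i)\,Q(t),\qquad|Q_{ij}|\le eM_0^{\,i-j},\qquad Q_{ii}\ge1/e .$$

Back substitution gives $\|Q\|,\|Q^{-1}\|\le M_0^{O(n)}$. This is the arc inequality with $B=W^{-1}\operatorname{Diag}(c_i)$ and $\alpha_i=-2d_i$.

Finally, the pivot $G_{ii}^2$ is monotone in $X$. So (3) gives

$$e^{-s}/(2n)\le G_{ii}(t+s)^2/G_{ii}(t)^2\le2n\qquad(s\ge0).$$

An exponent outside $[0,1]$ is at distance at least $1/q$ from it. In that case the interval has length $O(q\log n)$ and is of the first kind. ∎

**Corollary 2.1** *Suppose that no optimal pair has $\operatorname{rank}X+\operatorname{rank}Z=n$. Then the polygonal lines of Lemma 2.1 need $\Omega(\log(1/\epsilon))$ segments as $\epsilon\to0$. The constant depends on the data and on $\theta$.*

**Proof:** By Theorem 2.1, some interval $0<\mu\le\mu_1$ is an arc. If all its exponents were 0 or 1, a limit point of the path would be strictly complementary. So some $\alpha_i$ lies in $(0,1)$.

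Suppose that $\mu$ and $r\mu$, with $r<1$, lie both in this arc and in one arc from Lemma 2.1. Comparing the eigenvalues of $X(\mu)^{-1}X(r\mu)$ shows that $r^{\alpha_i}$ is within a constant factor of 1 or of $r$. Hence $r$ is bounded away from zero, and $\Omega(\log(1/\epsilon))$ such arcs are needed. ∎

## 3 A primal-dual interior point algorithm

### 3.1 Scaling

Let $\mathcal V=\mathbb R\oplus\mathcal S^n\oplus\mathcal S^n$. It has dimension $\nu$, and we write operators on it in the standard orthonormal basis. We encode the problem by the subspace

$$\mathcal M=\{(\tau,X,Z):\ X\in\tau X_0+\mathcal L,\ Z\in\tau Z_0+\mathcal L^\perp\}.$$

For nonsingular $G$ define

$$S(G,t)(\tau,X,Z)=(\tau,\ G^{-1}XG^{-T},\ e^tG^TZG),\qquad S(G)=S(G,0).$$

Then $S(GU,t+s)=S(U,s)S(G,t)$. Let $P(G,t)$ be the orthogonal projector onto $S(G,t)\mathcal M$. This subspace contains $\mathbf e=(1,I,I)$ exactly when $GG^T=X(\mu)$.

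The derivatives of the scaling are

$$\sigma(\xi)(\tau,X,Z)=(0,\ -\xi X-X\xi^T,\ \xi^TZ+Z\xi),\qquad E(\tau,X,Z)=(0,0,Z).$$

They satisfy

$$\sigma(\xi)S(U)=S(U)\sigma(U\xi U^{-1}),\qquad ES(U)=S(U)E.\tag{5}$$

We regard $\sigma$ as a linear map on triangular matrices, and $\sigma^*$ is its adjoint for the Frobenius inner products.

For $D=\operatorname{Diag}(d_i)$, the operator $\Omega_D=\sigma(D)+E$ is diagonal. Its entries $\omega_a$ are $0$, $-(d_i+d_j)$ and $1+d_i+d_j$, and $S(e^{sD},s)=e^{s\Omega_D}$. We put $w_{ab}(D)=|\omega_a-\omega_b|$.

If $P=P(G,t)$, $P'=P(GU,t)$ and $S=S(U)$, then

$$P'=SP\,(PS^TSP+P^\perp)^{-1}PS^T.\tag{6}$$

Since $\|P^\perp v\|$ is the distance from $v$ to the range of $P$, we also have, for every operator $B$,

$$\|P^\perp BP\|\le\|S\|\,\|S^{-1}\|\,\|P'^\perp SBS^{-1}P'\|.\tag{7}$$

### 3.2 The Newton iteration

An iterate consists of a frame $G$ and a number $t$. Let $\delta(G,t)$ be the distance from $\mathbf e$ to the set of points of $S(G,t)\mathcal M$ with $\tau=1$. Write the nearest point as $(1,I+R_p,I+R_d)$. Then $R_d$ lies in $G^{-1}\mathcal LG^{-T}$, and $R_p$ is orthogonal to that subspace.

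Put $\Delta=R_p-R_d$. Then $\|\Delta\|_F=\delta(G,t)$, and $(I+\Delta,I-\Delta)$ satisfies the scaled linear constraints. This is the Newton direction of [AA95] for $XZ+ZX=2I$, taken at the possibly infeasible point $(I,I)$. A *centering step* replaces $G$ by $G\operatorname{chol}(I+\Delta)$.

**Lemma 3.1** *Let $\delta=\delta(G,t)\le1/4$.*

1. *The pair $G(I+\Delta)G^T$, $\mu G^{-T}(I-\Delta)G^{-1}$ is strictly feasible, with gap $(n-\delta^2)\mu$.*
2. *After a centering step, the distance is at most $\delta^2$.*
3. *$GG^T\approx_2X(\mu)$.*
4. *If $\delta\le1/16$, then $\delta(G,t+1/(8\sqrt n))\le1/4$.*

**Proof:** Part 1 is immediate. With $R=\operatorname{chol}(I+\Delta)$, the same pair in the new scaling is $(I,R^T(I-\Delta)R)$. Its second member is symmetric and similar to $I-\Delta^2$, which proves part 2.

Repeated centering therefore converges to the central point. The $j$th step, $j\ge0$, changes $GG^T$ by a factor between $1-\delta^{2^j}$ and $1+\delta^{2^j}$, and part 3 follows. Part 4 follows from $\delta(G,t+s)\le e^s\delta+(e^s-1)\sqrt n$. ∎

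The next lemma says that near the central path, every infinitesimal change of frame moves the scaled problem by a comparable amount. It takes the place of a nondegeneracy assumption.

**Lemma 3.2** *Let $G$ be a frame with $GG^T\approx_\chi X(\mu)$, and let $P=P(G,t)$. Then for every triangular $\xi$,*

$$\|\xi\|_F\le(n+1)\chi^3\,\|P^\perp\sigma(\xi)P\|.$$

**Proof:** First let $GG^T=X(\mu)$. Split $Y=\xi+\xi^T$ as $Y_1+Y_2$, with $Y_1$ in $G^{-1}\mathcal LG^{-T}$ and $Y_2$ orthogonal to it. The vector

$$v=(\operatorname{trace}(Y_2-Y_1),\,-Y_2,\,Y_1)$$

is orthogonal to $S(G,t)\mathcal M$, and $\|v\|\le\sqrt{n+1}\,\|Y\|_F$. Its inner product with $\sigma(\xi)\mathbf e=(0,-Y,Y)$ is $\|Y\|_F^2$. Since $P\mathbf e=\mathbf e$,

$$\sqrt2\,\|\xi\|_F\le\|Y\|_F\le\sqrt{(n+1)(2n+1)}\ \|P^\perp\sigma(\xi)P\|.$$

In general $G=(\operatorname{chol}X(\mu))U$, where $U$ is a frame and $\|U\|,\|U^{-1}\|\le\sqrt\chi$. Apply the first case to $U\xi U^{-1}$ and use (5) and (7). ∎

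### 3.3 The predictor

A *trial* at $(G,t)$ has a step length $\lambda\ge1$ and a tolerance $0<\eta<1$. It consists of five computations.

**P1.** With $P=P(G,t)$, find the triangular $H$ that minimizes $\|P^\perp(\sigma(H)+E)P\|_F$. Let $D$ be the diagonal part of $H$.

**P2.** Put $s=\lambda/\eta$ and $\operatorname{ad}_HY=HY-YH^T$. Solve $Y+s^2\operatorname{ad}_H^2Y=I$, and let $U=\operatorname{chol}Y$.

**P3.** Form $\bar P$ from $P(GU,t)$ by setting to zero all entries with $w_{ab}(D)>1/\lambda$.

**P4.** Let $k$ be the least positive integer with $\eta^{2^{k-1}}\le\eta e^{-\lambda}$. Starting from $F=0$, take $k$ Newton steps on the following square system in the triangular unknown $F$:

$$\sigma^*\Big((I-\bar P)\,\big(P(GU(I+F),t)-\bar P\big)\,\bar P\Big)=0 .$$

**P5.** Put $\hat G=GU(I+F)\,e^{\lambda D}\,U^{-1}$.

P1 estimates the generator of a symmetry, and P2 nearly diagonalizes it. A step of length $\lambda$ can magnify errors in its eigenvectors exponentially, so P3 and P4 refine them.

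The trial *succeeds* if all these computations are defined, $\hat G$ is a frame, and $\delta(\hat G,t+\lambda)\le1/4$. In that case we move to $(\hat G,t+\lambda)$ and take one centering step. A failed trial changes nothing. By (6), the system in P4 is given by an explicit rational formula, so a trial costs $n^{O(1)}k$ operations.

**Lemma 3.3** *There is an absolute constant $c_0\ge1$ with the following property. Let $\chi\ge n$, $\eta\le\chi^{-c_0}$ and $\delta(G,t)\le1/16$. Suppose there are a frame $U_*$ and a diagonal matrix $D_*$ with $\|U_*\|,\|U_*^{-1}\|\le\chi$ and $\|D_*\|\le1/2$, such that*

$$|P(GU_*,t)_{ab}|\,\big(e^{\lambda w_{ab}(D_*)}-1\big)\le\eta^2\qquad\text{for all }a,b.\tag{8}$$

*Then the trial succeeds.*

We prove this in Section 3.7.

### 3.4 The algorithm

The algorithm has one parameter $\kappa\ge1$. Put $\eta_0=(2n\kappa)^{-c_0}$. Start with $t=0$, $\bar\lambda=1$ and $G=\operatorname{chol}X_0$, and take a centering step. Each iteration has three parts.

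**A.** If $t\ge4\nu$, make trials with $\lambda=t/(4\nu)$ and $\eta=e^{-\lambda/(4q)}$, always using the current $t$. Stop when a trial fails or when $t$ has at least doubled. In the second case skip B.

**B.** Make one trial with $\lambda=\bar\lambda$ and $\eta=\eta_0$. If it succeeds, double $\bar\lambda$. Otherwise replace $\bar\lambda$ by $\max\{1,\bar\lambda/2\}$.

**C.** Add $1/(8\sqrt n)$ to $t$ and take a centering step.

**Theorem 3.1** *Let assumptions 1 and 2 hold, let $0<\epsilon<1$, and put $T=\ln(1/\epsilon)$ and $\ell=\ln(2+T)$. Every iteration yields a strictly feasible pair with gap at most $n\mu$. An iteration that starts with $\mu>\epsilon$ takes $n^{O(1)}\ell$ operations. Moreover:*

1. *The algorithm reaches $\mu\le\epsilon$ within $\lceil8\sqrt n\,T\rceil$ iterations.*
2. *There is a $\mu_0>0$, depending on the data, such that every iteration that starts with $\mu\le\mu_0$ takes $n^{O(1)}$ operations and reduces the gap $g$ to at most $g^2$.*
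3. *The algorithm reaches $\mu\le\epsilon$ within $(n\kappa)^{O(1)}\mathcal N_\kappa(\epsilon)\,\ell$ iterations.*
4. *If $\kappa=\kappa_n$, it reaches $\mu\le\epsilon$ within $2^{O(n^2)}\ell$ iterations.*

*All implied constants are absolute.*

Part 3 and Lemma 2.1 give the comparison with line segment methods.

**Corollary 3.1** *Suppose that a polygonal line in $\mathcal W_\theta$ with $K$ segments leads from gap at least $n$ to gap at most $n\epsilon$. Then with $\kappa=4n/\theta$ the algorithm reaches gap at most $n\epsilon$ in $(n/\theta)^{O(1)}K\ell$ iterations and $(n/\theta)^{O(1)}K\ell^2$ operations.*

### 3.5 Behavior on an arc

We now show that (8) holds on an arc, except near polynomially many values of $t$.

**Lemma 3.4** *Let $\mathcal K$ be a subspace of $\mathbb R^p$, let $\Omega=\operatorname{Diag}(\omega_a)$, and let $P(t)$ be the orthogonal projector onto $e^{t\Omega}\mathcal K$. There is a nonempty set $\mathcal T$ of at most $p^2$ real numbers such that*

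$$|P(t)_{ab}|\le\exp\big(-|\omega_a-\omega_b|\operatorname{dist}(t,\mathcal T)/p\big)\qquad\text{for all }t,a,b.$$

**Proof:** Consider a gap of length $\gamma>0$ between consecutive distinct values among the $\omega_a$. Let $E_+$ and $E_-$ be the projectors onto the coordinates above and below the gap. For $j\le\dim\mathcal K$ put

$$r_j(t)=\max_{\mathcal U\subseteq\mathcal K,\ \dim\mathcal U=j}\ \ \min_{0\ne v\in\mathcal U}\frac{\|E_+e^{t\Omega}v\|}{\|E_-e^{t\Omega}v\|}\in[0,\infty].$$

For $s\ge0$, each ratio, and hence each $r_j$, satisfies

$$e^{\gamma s}r_j(t)\le r_j(t+s)\le e^{2\|\Omega\|s}r_j(t).$$

So $r_j$ is identically 0, or identically $\infty$, or equal to 1 at a single time $t_j$. In the last case $\min\{r_j,1/r_j\}\le e^{-\gamma|t-t_j|}$.

By the Courant–Fischer theorem, the eigenvalues of $PE_+P$ on the range of $P$ are $r_j^2/(1+r_j^2)$. The matrix $M=E_+PE_+$ has the same nonzero eigenvalues, and $(E_-PE_+)^T(E_-PE_+)=M-M^2$. Therefore

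$$\|E_-PE_+\|=\max_j\frac{r_j}{1+r_j^2}\le\max_j\min\{r_j,1/r_j\}.$$

Let $\mathcal T$ consist of 0 and the times $t_j$ for all gaps. Between two distinct values $\omega_a$ and $\omega_b$ there is a gap of length at least $|\omega_a-\omega_b|/p$, and the claim follows. ∎

**Lemma 3.5** *For each $\kappa$-arc there is a nonempty set $\mathcal T$ of at most $2\nu^2$ numbers with the following property. Let $t$ lie in the arc, let $\delta(G,t)\le1/16$, and put $\Lambda=\operatorname{dist}(t,\mathcal T)/\nu$. Then there are a frame $U_*$ with $\|U_*\|,\|U_*^{-1}\|\le\sqrt{2\kappa}$ and a diagonal matrix $D_*$, whose entries are the $-\alpha_i/2$ in some order, such that*

$$|P(GU_*,t)_{ab}|\le64\nu^4e^{-\Lambda w_{ab}(D_*)}.\tag{9}$$

**Proof:** Put $d_i=-\alpha_i/2$, $D_*=\operatorname{Diag}(d_i)$ and $B_t=Be^{tD_*}$. Then $S(B_t,t)\mathcal M=e^{t\Omega_{D_*}}S(B)\mathcal M$. Likewise, the span of the first $j$ rows of $B_t$ is the image of a fixed subspace under $e^{tD_*}$. Apply Lemma 3.4 to all these subspaces, and let $\mathcal T$ be the union of the resulting sets. It has at most $\nu^2+n^3\le2\nu^2$ elements.

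Fix $t$ and factor $B_t=G_*Q$, with $G_*$ a frame and $Q$ orthogonal. The first $j$ rows of $Q$ and of $B_t$ span the same space. Subtracting the projectors for $j$ and $j-1$ gives

$$|Q_{ja}Q_{jb}|\le2e^{-\Lambda|d_a-d_b|}.$$

The doubly stochastic matrix $(Q_{ja}^2)$ is a convex combination of at most $n^2$ permutation matrices. After permuting the columns of $B$ and the exponents, which only relabels coordinates, we may therefore assume $|Q_{jj}|\ge1/n$ for all $j$. Then $|Q_{jb}|\le2ne^{-\Lambda|d_j-d_b|}$.

By the triangle inequality, the entries of the orthogonal operator $S(Q)$ are at most $8n^2e^{-\Lambda w_{ab}(D_*)}$ in absolute value. Those of $P(B_t,t)$ are at most $e^{-\Lambda w_{ab}(D_*)}$. Since $P(G_*,t)=S(Q)^TP(B_t,t)S(Q)$, we obtain (9) with $U_*=G^{-1}G_*$. The norm bounds follow from $G_*G_*^T\approx_\kappa X(\mu)\approx_2GG^T$. ∎

### 3.6 Proof of Theorem 3.1

By Lemma 3.1, $\delta\le1/16$ holds before every trial and after every iteration. This gives the feasible pairs, and step C gives part 1.

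Step A makes at most $4\nu$ trials. In each of them $k$ is the least integer with $2^{k-1}\ge1+4q$, so $k=O(n^2)$. Hence A and C always take $n^{O(1)}$ operations. If an iteration starts with $t<T$, then $\bar\lambda\le\max\{1,2T\}$, so the trial in B has $k=O(\ell)$.

*Part 2.* By Theorem 2.1, all large $t$ lie in one $\kappa_n$-arc on which every nonzero $w_{ab}$ is at least $1/q$. For large $t$ we also have $\operatorname{dist}(t,\mathcal T)\ge t/2$, so $\Lambda\ge2\lambda$ in step A. By (9), the left side of (8) is then at most $64\nu^4e^{-\lambda/q}$.

For large $t$ this is below $\eta^2=e^{-\lambda/(2q)}$, and also $\eta\le(2n\kappa_n)^{-c_0}$. By Lemma 3.3 all trials in A succeed. So B is skipped, and the new value of $\mu$ is at most $\mu^2$. The old gap $g$ is at least $(n-1/256)\mu$, and the new gap is at most $n\mu^2\le g^2$.

*A counting argument.* Suppose we have a finite set $\mathcal T^*$ containing 0 and a number $0<\beta<1$ such that, for $t\le T$,

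$$\text{the trial in B succeeds whenever }\ \bar\lambda\le\beta\operatorname{dist}(t,\mathcal T^*).\tag{10}$$

We claim that only $O(\sqrt n\,|\mathcal T^*|\,\ell/\beta)$ iterations end with $t\le T$. Of these, $O(\ell)$ skip B. Let $h(t)=\max\{1,\beta\operatorname{dist}(t,\mathcal T^*)\}$, which is 1-Lipschitz. The trials in B are of four kinds.

- *Successes with $\bar\lambda>h(t)/4$.* Each uses up at least $1/5$ of the integral $\int_0^Tdt/h=O(|\mathcal T^*|\ell/\beta)$.
- *Successes with $\bar\lambda\le h(t)/4$.* Consider $\psi=\max\{0,\log_2(h(t)/(2\bar\lambda))\}$, which starts at 0. Doubling $\bar\lambda$ never raises $\psi$, and after a success of this kind it lowers $\psi$ by 1. At a failure, (10) gives $\bar\lambda\ge h(t)$, so halving leaves $\psi=0$. Changes in $t$ raise $\psi$ by at most the total variation of $\log_2h$ on $[0,T]$. So there are $O(|\mathcal T^*|\ell)$ such successes.
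- *Failures with $\bar\lambda>1$.* There are no more of these than successes.
- *Failures with $\bar\lambda=1$.* These occur within $1/\beta$ of $\mathcal T^*$. Because of step C, there are $O(\sqrt n\,|\mathcal T^*|/\beta)$ of them.

This proves the claim.

*Part 3.* Cover $[0,T]$ by $\mathcal N_\kappa(\epsilon)$ arcs, and let $\mathcal T^*$ consist of 0 and their sets from Lemma 3.5. If $\Lambda\ge2\lambda$, then for every $w\ge0$,

$$e^{-\Lambda w}(e^{\lambda w}-1)\le\lambda w\,e^{-\Lambda w/2}\le\lambda/\Lambda .$$

So (9) and Lemma 3.3, with $\chi=2n\kappa$, give (10) with $\beta=\eta_0^2/(64\nu^5)$.

*Part 4.* Use the intervals of Theorem 2.1. Let $\mathcal T^*$ consist of 0, the sets of Lemma 3.5 for the arcs, and the end points and integer points of the intervals of the first kind. Then $|\mathcal T^*|=2^{O(n^2)}$. Take

$$1/\beta=2\nu q\ln(64\nu^4/\eta_0^2)=2^{O(n^2)}.$$

On an interval of the first kind, the condition in (10) never holds. On an arc, it implies $(\Lambda-\bar\lambda)/q\ge\ln(64\nu^4/\eta_0^2)$. Every nonzero $w_{ab}$ is at least $1/q$, so (9) implies (8), and (10) follows. ∎

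### 3.7 Proof of Lemma 3.3

In this proof, $\mathcal O(x)$ denotes a quantity of norm at most $\chi^cx$, where $c$ is an absolute constant that does not depend on $c_0$. The norm is the Frobenius norm unless another is named. We shall need finitely many quantities $\mathcal O(\sqrt\eta)$ to be small, and we choose $c_0$ accordingly. Write $D_*=\operatorname{Diag}(d_i)$, $\Omega=\Omega_{D_*}$, $w_{ab}=w_{ab}(D_*)$ and $P_*=P(GU_*,t)$.

**A weighted norm.** For an operator $B$ on $\mathcal V$ and an $n\times n$ matrix $R$, put

$$B^\pm=e^{\pm\lambda\Omega}Be^{\mp\lambda\Omega},\qquad R^\pm=e^{\mp\lambda D_*}Re^{\pm\lambda D_*}.$$

These maps respect products and inverses, and $(B^T)^\pm=(B^\mp)^T$. Furthermore,

$$S(R)^\pm=S(R^\pm),\qquad\sigma(\xi)^\pm=\sigma(\xi^\pm),\qquad\sigma^*(B^\pm)=\sigma^*(B)^\pm.\tag{11}$$

The first identity is the composition rule for $S$, and the second is its derivative. The third is the adjoint of the second, because the maps $\pm$ multiply entries by scalars and so are self-adjoint.

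For both kinds of matrices define $\|B\|_\lambda=\|B^+\|_F+\|B^-\|_F$. This norm is submultiplicative, invariant under transposition, and at least $\|B\|_F$. For $n\times n$ matrices, $\|R\|_\lambda\le2e^\lambda\|R\|_F$.

Call a matrix *steady* if $B^\pm-B=\mathcal O(\eta)$ for both signs. For operators on $\mathcal V$ this is equivalent to $|B_{ab}|(e^{\lambda w_{ab}}-1)=\mathcal O(\eta)$ for all $a,b$. For $n\times n$ matrices the same holds with $|d_i-d_j|$ in place of $w_{ab}$. Sums, products and transposes of steady matrices of size $\mathcal O(1)$ are steady. So is an inverse, if it has size $\mathcal O(1)$. By (8), $P_*$ is steady.

**The generator (P1).** By (8), $w_{ab}|(P_*)_{ab}|\le\eta^2/\lambda$. Hence

$$P_*^\perp\Omega P_*=P_*^\perp(\Omega P_*-P_*\Omega)=\mathcal O(\eta^2/\lambda).$$

The matrix $H_*=U_*D_*U_*^{-1}$ is triangular with diagonal $D_*$. By (5) and (7), its residual in P1 is $\mathcal O(\eta^2/\lambda)$. The residual of $H$ is no larger, so $P^\perp\sigma(H-H_*)P=\mathcal O(\eta^2/\lambda)$. Lemma 3.2 gives

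$$H-H_*=\mathcal O(\eta^2/\lambda),\qquad D-D_*=\mathcal O(\eta^2/\lambda).\tag{12}$$

**The first approximation (P2).** Put $H'=U_*^{-1}HU_*$, $\Gamma=U_*^{-1}U_*^{-T}$ and $Y=U_*Y'U_*^T$. The equation in P2 becomes

$$(1+\mathrm is\operatorname{ad}_{H'})(1-\mathrm is\operatorname{ad}_{H'})\,Y'=\Gamma .$$

The operator $\operatorname{ad}_{D_*}$ is self-adjoint, so $1\pm\mathrm is\operatorname{ad}_{D_*}$ have inverses of norm at most 1. By (12), $s(H'-D_*)=\mathcal O(\eta)$. The solution $Y'$ is therefore unique. It is symmetric, because $\operatorname{ad}_{H'}^2$ commutes with transposition. Also

$$Y'=Y_0+\mathcal O(\eta),\qquad(Y_0)_{ij}=\frac{\Gamma_{ij}}{1+s^2(d_i-d_j)^2}.$$

The matrix $Y_0$ is the average of $e^{\mathrm iuD_*}\Gamma e^{-\mathrm iuD_*}$ with respect to the density $e^{-|u|/s}/(2s)$. Hence $Y_0\approx_{\chi^2}I$. The formula for its entries shows that $D_*Y_0-Y_0D_*=\mathcal O(1/s)$.

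Let $U_0=\operatorname{chol}Y_0$. The matrix $M=U_0^{-1}D_*U_0$ is triangular with diagonal $D_*$, and

$$M-M^T=U_0^{-1}(D_*Y_0-Y_0D_*)U_0^{-T}.$$

So $M-D_*=\mathcal O(1/s)$. Multiplying by $U_0$ gives

$$|d_i-d_j|\,|(U_0)_{ij}|=\mathcal O(\eta/\lambda).$$

Form $U_1$ from $U_0$ by deleting the entries with $|d_i-d_j|>1/\lambda$. The last estimate shows that $U_1=U_0+\mathcal O(\eta)$ and that the frame $U_1$ is steady.

If $R=\operatorname{chol}(I+\Theta)$, then $\|R-I\|_F\le\|R-R^{-T}\|_F=\|\Theta R^{-T}\|_F$. Applying this to $I+\Theta=U_0^{-1}Y'U_0^{-T}$ gives $\operatorname{chol}Y'=U_0+\mathcal O(\eta)$. Consequently

$$U=U_*U_1(I+\xi_0),\qquad\xi_0\text{ triangular},\qquad\xi_0=\mathcal O(\eta).\tag{13}$$

Put $G_1=GU_*U_1$ and $P_1=P(G_1,t)$. By (11), $S(U_1)$ is steady. By (6), $P_1$ is steady as well, and in particular $\|P_1\|_\lambda=\mathcal O(1)$.

**The truncation (P3).** By (6) and (13), $P(GU,t)=P_1+\mathcal O(\eta)$. By (12), $|w_{ab}(D)-w_{ab}|\le1/(2\lambda)$. So an entry that is kept has $\lambda w_{ab}\le3/2$. An entry that is deleted has $\lambda w_{ab}\ge1/2$, and then

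$$|(P_1)_{ab}|\,e^{\lambda w_{ab}}\le3\,|(P_1)_{ab}|\,(e^{\lambda w_{ab}}-1)=\mathcal O(\eta).$$

The two cases together give

$$\|\bar P-P_1\|_\lambda=\mathcal O(\eta).\tag{14}$$

**The refinement (P4).** Substitute $I+\xi=(I+\xi_0)(I+F)$. Newton's method is invariant under affine substitutions. So P4 is Newton's method, started at $\xi_0$, for

$$\Psi(\xi)=\sigma^*\big((I-\bar P)(\Pi(\xi)-\bar P)\bar P\big),\qquad\Pi(\xi)=P(G_1(I+\xi),t).$$

We claim that the following hold in each of the norms $\|\cdot\|_F$ and $\|\cdot\|_\lambda$.

- (a) $\Psi(0)=\mathcal O(\eta)$.
- (b) $\Psi''=\mathcal O(1)$ on a ball about 0 of radius $\chi^{-c}$, for an absolute constant $c$.
- (c) $\Psi'(0)^{-1}=\mathcal O(1)$.

By (11), $\sigma^*$ has size $\mathcal O(1)$ in both norms, so (a) follows from (14).

For (b), put $S=S(I+\xi)$. By (11), its first two derivatives are $\mathcal O(1)$ in both norms when $\xi$ has norm at most $1/2$. By (6),

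$$\Pi(\xi)=SP_1\big(I+P_1(S^TS-I)P_1\big)^{-1}P_1S^T .$$

Both norms are submultiplicative, and $P_1$ and $\bar P$ are $\mathcal O(1)$ in both. On a ball of radius $\chi^{-c}$ the Neumann series bounds the inverse by $\mathcal O(1)$. The product rule then gives (b).

For (c), note that $\Pi'(0)\xi=P_1^\perp\sigma(\xi)P_1+P_1\sigma(\xi)^TP_1^\perp$. By (14), $\Psi'(0)=\mathcal J+\mathcal O(\eta)$ in both norms, where

$$\mathcal J\xi=\sigma^*\big(P_1^\perp\sigma(\xi)P_1\big).$$

We have $\langle\xi,\mathcal J\xi\rangle=\|P_1^\perp\sigma(\xi)P_1\|_F^2$. Lemma 3.2, applied to $G_1$, gives $\mathcal J^{-1}=\mathcal O(1)$ in the Frobenius norm. By (11) and the steadiness of $P_1$,

$$(\mathcal J\xi)^\pm=\mathcal J(\xi^\pm)+\mathcal O(\eta\|\xi^\pm\|_F).$$

Hence $\|\xi^\pm\|_F\le\mathcal O(1)\,\|(\mathcal J\xi)^\pm\|_F$, which is the same bound in the weighted norm. This proves (c).

By (a)–(c) in the weighted norm, the map $\xi\mapsto\xi-\Psi'(0)^{-1}\Psi(\xi)$ is a contraction of a ball of radius $\mathcal O(\eta)$ into itself. So $\Psi$ has a zero $\xi_*$ with $\|\xi_*\|_\lambda=\mathcal O(\eta)$.

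The starting point $\xi_0$ may be far from $\xi_*$ in the weighted norm, but $\|\xi_0-\xi_*\|_F=\mathcal O(\eta)$. By (b) and (c) in the Frobenius norm, the Newton iterates are defined and satisfy

$$\|\xi_{j+1}-\xi_*\|_F\le\mathcal O(1)\,\|\xi_j-\xi_*\|_F^2 .$$

Thus $\|\xi_k-\xi_*\|_F\le\eta^{2^{k-1}}\le\eta e^{-\lambda}$, and therefore

$$\|\xi_k\|_\lambda=\mathcal O(\eta).\tag{15}$$

**The step (P5).** Put

$$R=U_*U_1,\qquad R'=(I+\xi_k^+)\,e^{\lambda(D-D_*)}\,U^{-1}.$$

Then $\hat G=G_1e^{\lambda D_*}R'$. By (12), (13) and (15), $RR'=I+\mathcal O(\eta)$.

Choose $v\in S(G,t)\mathcal M$ with $\tau=1$ and $\|v-\mathbf e\|\le1/16$. Then $S(R)v$ lies in the range of $P_1$. The range of $P_1^+$ is $e^{\lambda\Omega}S(G_1,t)\mathcal M$, so

$$v'=S(R')\,P_1^+\,S(R)\,v\ \in\ S(\hat G,t+\lambda)\mathcal M .$$

Since $P_1$ is steady, $v'=S(RR')v+\mathcal O(\eta)=v+\mathcal O(\eta)$. Dividing $v'$ by its first coordinate gives

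$$\delta(\hat G,t+\lambda)\le\tfrac1{16}+\mathcal O(\eta)\le\tfrac14 .$$

Finally, $\hat G$ is a product of frames, so the trial succeeds. ∎
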